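\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RCN}{\mathrm{RCN}}
\newcommand{\Mas}{\mathrm{Mas}}
\newcommand{\Rej}{\mathrm{Rej}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{algorithm}[Theorem]{Algorithm}

\title{Fast agnostic classification rates are equivalent to\\ tolerance to random noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

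\begin{abstract}
Bousquet and Zhivotovskiy showed that a learner who may abstain at the price $\frac12-p$ competes with any class of VC dimension $d$ at the rate $O\big(\frac{d}{np}\log\frac nd\big)$, with no assumption on the labels. They noted that $p$ behaves like Massart's margin parameter. We prove that this resemblance is an equivalence, and that it holds for every binary learning problem.

First, we turn an arbitrary learning algorithm into an abstaining one that competes with every classifier $f$ under every distribution. The excess risk is at most six times the error of the original algorithm on labels produced by $f$ and flipped at random. Consequently, for every class and every family of marginal distributions, three models have the same minimax rate: random classification noise, Massart's noise, and agnostic learning with a reject option. The common rate is an offset Rademacher complexity. The constants depend only on the price and the noise level.

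Second, we let the price tend to $\frac12$. The excess risk is then bounded by the area under the curve of error against noise level. For exchangeable labels this area is also necessary. For independent examples it is necessary up to a logarithmic factor, and we show that the gap is real. For VC classes there is no gap: abstaining where two empirical risk minimizers disagree is minimax optimal up to an absolute constant, for each class and simultaneously for all $p\le\frac1{16}$.
\end{abstract}

\section{Introduction}
Fast rates in classification are usually derived from assumptions on the labels. Let $(X,Y)$ be a random pair in $\X\times\{-1,1\}$, and put $R(f)=\Pr(f(X)\ne Y)$ and $\theta(x)=\E[Y|X=x]$. Suppose that some $f$ in a class $\F$ of VC dimension $d$ satisfies $f(X)\theta(X)\ge h$ almost surely. Massart and N\'ed\'elec \cite{MN} proved that an empirical risk minimizer (ERM) trained on $n$ examples then satisfies
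\begin{equation}\label{eq:MN}
\E R(\widehat f)-R(f)\lesssim \frac{d\log(nh^2/d)}{nh}.
\end{equation}
The assumption puts the Bayes classifier in the class and bounds the noise. Without it, the best possible rate is $\sqrt{d/n}$.

Bousquet and Zhivotovskiy \cite{BZ} found another route. Following Chow \cite{Chow}, allow the prediction $*$ and set
\[
\ell^p(a,y)=\ind[a=-y]+\Big(\frac12-p\Big)\ind[a=*],\qquad R^p(g)=\E\,\ell^p(g(X),Y).
\]
For $p=0$ an abstention is a coin flip, so this is the ordinary agnostic model. For $p>0$ they constructed a learner such that, for every distribution and with probability at least $1-\delta$,
\begin{equation}\label{eq:BZ}
R^p(\widehat f)-\inf_{f\in\F}R(f)\lesssim\frac{d\log(n/d)+\log(1/\delta)}{np}.
\end{equation}

The bounds \eqref{eq:MN} and \eqref{eq:BZ} look alike, but both describe only the worst class of a given VC dimension. Does the reject option always replace well-specification and the margin assumption, whatever makes the problem learnable? We show that it does, and that it gives nothing more. In fact, both models are as hard as the simplest noise model, in which all labels are flipped with the same known probability.

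\subsection{Estimation Rates in Three Models}
\paragraph{Learning problems.} A \emph{problem} is any nonempty set $\cC$ of pairs $(P_X,f)$, where $P_X$ is a distribution on $\X$ and $f$ is a classifier. A class $\F$ is identified with the set of all pairs with $f\in\F$. Other examples are a class with one fixed marginal \cite{BI}, a class with a family of marginals, and assumptions that tie $f$ to $P_X$, such as the cluster assumption. We compare three minimax risks for learners that use $n$ examples. Each involves a supremum over $(P_X,f)\in\cC$.
\begin{itemize}
\item {\bf Random classification noise} \cite{AL}. The labels are $\xi_if(X_i)$, where the $\xi_i$ are independent signs with mean $h$, independent of the instances. The \emph{noise curve} of a learner $A$ with output $\widehat f$ is
\[
e_A(h)=e_A(h;P_X,f)=\Pr(\widehat f(X)\ne f(X)).
\]
The probability is over the sample, the test instance and the randomness of $A$. The learner may be told $h$. We set $\RCN_n(\cC,h)=\inf_A\sup e_A(h)$.
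\item {\bf Massart's noise.} $\Mas_n(\cC,h)$ is the minimax value of $\E R(\widehat f)-R(f)$ when the law of $Y$ given $X$ may be any law with $f(X)\theta(X)\ge h$ almost surely.
\item {\bf Agnostic learning with a reject option.} $\Rej_n(\cC,p)$ is the minimax value of $\E R^p(\widehat f)-R(f)$ when the law of $Y$ given $X$ is arbitrary.
\end{itemize}

\paragraph{Known results.} The bound \eqref{eq:MN} is tight for some VC classes \cite{MN}. For others its logarithm is unnecessary, and local entropy gives matching bounds on $\Mas_n$ under a regularity condition \cite{ZH}. Much less is known for general problems. Uniform convergence may fail, finite metric entropy does not imply learnability \cite{DKRZ}, and there are obstacles to any characterization by a dimension \cite{LB}. Hopkins, Kane, Lovett and Mahajan \cite{HKLM} gave a general reduction from agnostic to noise-free learning. It preserves learnability, but it pays for the number of labelings of a sample and does not preserve rates. Table \ref{tab} summarizes what we prove.

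\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Setting & Optimal agnostic excess $R^p$ risk & Theorem\\
\hline
Any problem, fixed $p$ and $h$ & $\RCN_n(\cC,h)$, equivalently $\Mas_n(\cC,h)$ & \ref{thm:equiv}\\
Any VC class, $p\le\frac1{16}$ & $\Mas_n(\F,4p)$, attained by two ERMs & \ref{thm:vc}\\
Exchangeable labels, $p\le\frac1{16}$ & $\int_{4p}^{1/2}e_A(h)\,dh$ for the best $A$ & \ref{thm:area}, \ref{thm:converse}\\
Independent examples, $p\le\frac1{16}$ & between $\sup_{h\ge4p}he_A(h)$ and this area & \ref{thm:area}, \ref{thm:converse}, \ref{thm:gap}\\
\hline
\end{tabular}
\caption{Our results, up to constant factors in the risk and in the sample size. The constants depend on $p$ and $h$ in the first row and are absolute in the others.}
\label{tab}
\end{table}

\subsection{Our Approach}
A learner designed for random noise has no guarantee on agnostic data, and we never run it on the observed labels. The argument has four ingredients.
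\begin{enumerate}
\item {\bf The learner as a penalty.} We take any labeling $w$ of the observed instances, corrupt it with artificial noise, and record how well the learner recovers it. This defines a complexity of $w$ without reference to a class.
\item {\bf Chaining over noise levels.} The reconstructions of $w$ at successive noise levels play the role of nets. The information in a noisy copy of $w$ is at most proportional to the distance from $w$ to any reference labeling. The resulting bound is therefore local, and no logarithm is lost.
\item {\bf Two votes.} We minimize the penalized empirical risk on two random halves of the sample and abstain when the results differ. Overfitting is controlled by the spread of the minimizer. The same spread produces abstentions, and their discount pays for the overfitting.
\item {\bf An area identity.} For the converse, we build a Lipschitz function on the discrete cube from an agnostic learner. Its gradient is a prediction rule whose noise curve can be integrated exactly.
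\end{enumerate}
The second step builds on information-theoretic chaining \cite{AB,AAV}, and the fourth on Cover's prediction rule \cite{Cover}. Section \ref{sec:related} gives the details of these and other precedents.

\subsection{Structure of the Paper}
\begin{enumerate}
\item Section \ref{sec:upper} states the reduction and describes the algorithm.
\item Section \ref{sec:lower} contains the converse, the equivalence of the three models, the sharp result for VC classes, and two separating examples.
\item Sections \ref{sec:mainproof} and \ref{sec:remaining} contain the proofs.
\item Section \ref{sec:related} compares our results with earlier work.
\end{enumerate}

\subsection{Basic Notation and Setup}
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. We put $\log x=\max\{\ln x,1\}$. Learners may be randomized, and all maps are assumed measurable. The Hamming distance on $\{-1,1\}^N$ is $\Delta$, and $\eps_1,\dots,\eps_N$ are independent uniform signs. For $x\in\X^N$ we write $f(x)=(f(x_i))_{i\le N}$. Mutual information is denoted by $I$. The Kullback--Leibler divergence between two signs with means $h$ and $-h$ is
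\[
\kappa(h)=h\ln\frac{1+h}{1-h},\qquad\text{and }\kappa(h)\le2.2h^2\text{ for }h\le\tfrac12.
\]

Examples are i.i.d.\ unless stated otherwise. A bound holds \emph{for exchangeable labels} if it remains true whenever the training and test examples form an exchangeable sequence whose instances are i.i.d.\ with law $P_X$. Here $\E R^p(\widehat f)$ and $R(f)$ mean the expected losses on the test example. In this model the labels may depend on the whole unordered set of instances.

We use the inequalities of Bernstein, Dudley, Pinsker and Fano, and Assouad's lemma, in their usual forms \cite{BLM,Tsy}. We also use that sets $S$ from a family of VC dimension at most $d\ge1$ satisfy \cite[Chapter 13]{BLM}
\begin{equation}\label{eq:vcrad}
\E\sup_S\Big|\sum_{i\le N}\eps_i\ind[x_i\in S]\Big|\les\sqrt{dN}\qquad\text{for all }x\in\X^N.
\end{equation}

\section{From Random Noise to a Reject Option}\label{sec:upper}
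Our first theorem makes no assumption on the learner, the distribution or the competing classifier. It is proved in Section \ref{sec:mainproof}, together with Theorem \ref{thm:area}.

\begin{Theorem}\label{thm:one}
Fix $p\in(0,\frac12]$, $h\in(0,1)$ and a learner $A$ that uses $n$ examples. For every $N\ge n\max\{2,64\kappa(h)/p^2\}$ there is an abstaining learner that uses $N$ examples and whose output satisfies, for every distribution and every classifier $f$,
\[
\E R^p(\widehat f)\le R(f)+6\,e_A(h;P_X,f).
\]
The bound holds for exchangeable labels.
\end{Theorem}

The constant in front of $R(f)$ is one, and $\widehat f$ does not depend on $f$. The right-hand side may therefore be minimized over all classifiers, so any adaptivity of $A$ carries over to the agnostic model.

\begin{Example}
Let $\X$ be a metric space, and let $A$ be the $k$-nearest neighbor rule. Let $b_k(f)$ be the probability that $f$ takes different values at a test instance and at one of its $k$ nearest neighbors among $n$ instances. By Hoeffding's inequality, $e_A(h)\le b_k(f)+e^{-kh^2/2}$. Taking $h=p$ and $N=141n$ gives, for every distribution,
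\[
\E R^p(\widehat f)\le\inf_f\{R(f)+6b_k(f)\}+6e^{-kp^2/2}.
\]
\end{Example}

The noise in Theorem \ref{thm:one} is essential. The class of all sets of at most $d$ points of an infinite domain is learnable from clean labels with error $O(d/n)$ \cite{HLW}. Its rate under Massart's noise is of order $\frac dn\log\frac nd$ for fixed $h<1$ \cite[Theorem 5]{MN}. By Theorem \ref{thm:equiv} below, the same is true with a reject option.

For small $p$ we obtain a better bound by using all noise levels at once.

\begin{Theorem}\label{thm:area}
Let $K=2^{15}$. Fix $p\in[0,\frac1{16}]$ and a learner $A$ that uses $n$ examples. There is an abstaining learner that uses $Kn$ examples and whose output satisfies, for every distribution and every classifier $f$,
\[
\E R^p(\widehat f)\le R(f)+18\int_{4p}^{1/2}e_A(h;P_X,f)\,dh.
\]
The bound holds for exchangeable labels.
\end{Theorem}

For ERM over a VC class, \eqref{eq:MN} gives $e_A(h)\lesssim\min\{1,\frac{d}{nh^2}\log\frac{nh^2}d\}$. Integrating gives $\frac d{np}\log\frac{np^2}d$, which sharpens the logarithm in \eqref{eq:BZ}. At $p=0$ the same integral gives the optimal agnostic rate $\sqrt{d/n}$. More generally, $e_A(h)\le(nh^2)^{-\alpha}$ with $\alpha>\frac12$ leads to the rate $p(np^2)^{-\alpha}$, up to a constant depending on $\alpha$.

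\subsection{An Algorithm that Abstains When Two Votes Differ}
For $v,w\in\{-1,1\}^N$ put $T_v(w)=\sum_{i\le N}\eps_i\ind[w_i\ne v_i]$.

\begin{Definition}\label{def:adm}
A \emph{penalty} on $N$ points is a function $\psi:\X^N\times\{-1,1\}^N\to[0,\infty]$ that is invariant under permuting both arguments in the same way. It is \emph{$\lambda$-admissible} if for all $x\in\X^N$ and $v\in\{-1,1\}^N$,
\begin{equation}\label{eq:adm}
\E\max_{w\in\{-1,1\}^N}\big\{T_v(w)-\lambda\Delta(w,v)-\psi(x,w)\big\}\le0.
\end{equation}
\end{Definition}

For instance, suppose that $\psi(x,\cdot)$ is constant on the labelings realized by a class and infinite elsewhere. Then \eqref{eq:adm} says that the constant dominates the offset Rademacher complexity \cite{LRS} of the class around every center $v$. In Section \ref{sec:penalty} we build an admissible penalty from any learner.

\begin{framed}
\begin{algorithm}\label{alg}
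Given examples $(X_i,Y_i)_{i<N}$, a penalty $\psi$ on $N$ points and $\beta\ge0$, classify $X_N$ as follows. Put $x=(X_1,\dots,X_N)$ and perform the first three steps twice, independently.
\begin{itemize}
\item Form $B\subseteq\{1,\dots,N-1\}$ by keeping each index independently with probability $\frac12$.
\item For $w\in\{-1,1\}^N$ let $J(w)=2\sum_{i\in B}\ind[w_i\ne Y_i]+3\psi(x,w)$. Find a distribution $\mu$ on $\{-1,1\}^N$ that minimizes $\E_{W\sim\mu}J(W)+\beta\|\E_{W\sim\mu}W\|_2^2$.
\item Draw $W\sim\mu$ and record the vote $W_N$.
\item If the two votes agree, output their common value. Otherwise output $*$.
\end{itemize}
\end{algorithm}
\end{framed}

Ties are broken without regard to the order of the indices, for example by maximal entropy. Our bounds in expectation hold with $\beta=0$, in which case the second step is penalized ERM.

\subsection{A Bound with High Probability}
Taking $\beta>0$ favors spread-out distributions, as in $Q$-aggregation \cite{DRZ,LR}. This allows us to control deviations. Let $e_A(h|X_1,\dots,X_n)$ be the conditional error probability of $A$ given its training instances.

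\begin{Proposition}\label{prop:dev}
In the setting of Theorem \ref{thm:area} with $p>0$, there is a learner that uses $2Kn$ examples and outputs a randomized abstaining classifier $\bar f$ with the following property. Fix any distribution, any $f$ and any $\eta,\delta\in(0,1)$ such that
\[
\Pr\Big(\int_{4p}^{1/2}e_A(h|X_1,\dots,X_n)\,dh>\eta\Big)\le\eta\delta.
\]
Then, with probability at least $1-3\delta$,
\[
R^p(\bar f)-R(f)\lesssim\eta+\frac{\log(1/\delta)}{np}.
\]
\end{Proposition}

Here and below, the risk of a randomized classifier is averaged over its randomization.

\section{Necessary and Sufficient Conditions}\label{sec:lower}
\subsection{The Converse and the Equivalence of the Models}
We now show that every agnostic guarantee comes from tolerance to random noise.

\begin{Theorem}\label{thm:converse}
Let $p\in[0,\frac12)$ and let $\Phi$ be any function. Suppose that an abstaining learner using $n$ examples satisfies $\E R^p(\widehat f)\le R(f)+\Phi(P_X,f)$ for every distribution and every classifier $f$.
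\begin{enumerate}
\item[(i)] There is a learner $A$ using $n$ examples such that, for all $P_X$, $f$ and $h\in(2p,1]$,
\[
(h-2p)\,e_A(h;P_X,f)\le\Phi(P_X,f).
\]
\item[(ii)] If the assumed bound holds for exchangeable labels, there is a learner $A$ using $n$ examples such that, for all $P_X$ and $f$,
\[
\int_{2p}^1e_A(h;P_X,f)\,dh\le\Phi(P_X,f).
\]
\end{enumerate}
\end{Theorem}

Part (i) is the standard observation that abstentions are wasteful under a margin condition (see, e.g., \cite{PZ}). Part (ii) and Theorem \ref{thm:area} together describe \emph{all} oracle inequalities with leading constant one that hold for exchangeable labels. For $p\le\frac1{16}$, including $p=0$, their remainder terms are exactly the functions that dominate the area under some noise curve, up to absolute constants in the risk and the sample size.

We return to independent examples. Define the offset Rademacher complexity of a problem by
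\[
\Rad_n(\cC,\lambda)=\inf_\psi\sup_{(P_X,f)\in\cC}\frac{\E\,\psi(\mathbf X,f(\mathbf X))}{n+1},\qquad \mathbf X\sim P_X^{n+1},
\]
where $\psi$ ranges over the $\lambda$-admissible penalties on $n+1$ points.

\begin{Theorem}\label{thm:equiv}
For every $p\in(0,\frac12)$ and $h\in(0,1)$ there is an integer $C=C(p,h)$ with the following property. For every problem $\cC$, any two of the sequences
\[
\RCN_n(\cC,h),\qquad\Mas_n(\cC,h),\qquad\Rej_n(\cC,p),\qquad\Rad_n(\cC,p/4),
\]
say $(a_n)$ and $(b_n)$, satisfy $a_{Cn}\le Cb_n$ for all $n\ge1$. Moreover, for all $p\in[0,\frac1{16}]$, writing $M=\Mas_n(\cC,4p)$,
\begin{equation}\label{eq:uniform}
\tfrac12\Mas_{Kn}(\cC,4p)\le\Rej_{Kn}(\cC,p)\lesssim M\log\frac1{\max\{p,M\}}.
\end{equation}
\end{Theorem}

The right-hand side of \eqref{eq:uniform} is read as zero if $M=0$. Two consequences of the theorem do not mention abstentions. For every problem and fixed $h$, Massart's noise is statistically no harder than random classification noise. Also, localized Rademacher bounds always give the optimal rate in these two models, provided that the penalty may depend on the unlabeled sample. This is so even if uniform convergence over the class fails.

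\subsection{The Optimal Rate for Every VC Class}
In the distribution-free setting of \cite{BZ}, the logarithm in \eqref{eq:uniform} disappears and the algorithm becomes very simple.

\begin{Theorem}\label{thm:vc}
Let $\F$ have VC dimension $d\ge2$ and let $n\ge d$. Form two independent subsamples, each keeping every one of the $n$ examples with probability $\frac12$. Run ERM over $\F$ on each, breaking ties without regard to order. Let $\widehat f$ follow the two minimizers where they agree and abstain elsewhere. Then for all $p\in[0,\frac1{16}]$,
\[
\sup_P\Big(\E R^p(\widehat f)-\inf_{f\in\F}R(f)\Big)\asymp\Rej_n(\F,p)\asymp\Mas_n(\F,4p).
\]
For each $p\in(0,\frac1{16}]$ there is also a learner whose randomized output $\bar f$ satisfies, with probability at least $1-\delta$,
\[
R^p(\bar f)-\inf_{f\in\F}R(f)\lesssim\Mas_n(\F,4p)+\frac{\log(1/\delta)}{np}.
\]
\end{Theorem}

All constants are absolute, and $\widehat f$ has no parameters. By \eqref{eq:MN}, the last bound is never worse than \eqref{eq:BZ}, up to a constant.

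\subsection{The Logarithmic Gap at \texorpdfstring{$p=0$}{p=0}}
For independent examples and $p=0$, we have placed the excess risk between $\sup_hhe_A(h)$ and $\int_0^{1/2}e_A(h)\,dh$. These are the analogues of Sudakov's and Dudley's bounds. Neither is tight in general, even for a finite class and a known marginal.

\begin{Theorem}\label{thm:gap}
For infinitely many $n$ there are a distribution $P_X$, finite classes $\F_1,\F_2$ and $L\asymp\log n/\log\log n$ such that the problems $\cC_j=\{P_X\}\times\F_j$ have the following properties. All learners use $n$ examples.
\begin{enumerate}
\item[(i)] Some learner satisfies $he_A(h)\lesssim n^{-1/2}$ for all $h$ and all $f\in\F_1$, but $\Rej_n(\cC_1,0)\gtrsim Ln^{-1/2}$.
\item[(ii)] Every learner satisfies $\int_0^{1/2}e_A(h)\,dh\gtrsim Ln^{-1/2}$ for some $f\in\F_2$, but $\Rej_n(\cC_2,0)\lesssim n^{-1/2}$.
\end{enumerate}
\end{Theorem}

By Theorem \ref{thm:converse}(ii), every bound for $\cC_2$ that holds for exchangeable labels loses a factor of order $L$. This includes every bound given by a $0$-admissible penalty (Lemma \ref{lem:loo}). So Rademacher complexity always determines the rate when abstention has a fixed discount, but it need not do so without one.

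\section{Proof of Theorems \ref{thm:one} and \ref{thm:area}}\label{sec:mainproof}
\subsection{From a Learner to a Penalty}\label{sec:penalty}
Let $A$ use $n$ examples, let $N\ge2n$, and fix $x\in\X^N$. Given $w\in\{-1,1\}^N$ and $h$, perform the following experiment. Draw $2n$ distinct indices in uniformly random order, and split them into two lists $D_1,D_2$ of length $n$. Multiply the labels $w_i$ at these indices by independent signs with mean $h$, and train $A$ on each list.

Let $Z$ consist of the lists, the noisy labels and the random seeds of $A$, and let $Q_{h,w}$ be its law. Each index is drawn with probability $2n/N$, so
\begin{equation}\label{eq:kl}
\KL(Q_{h,w}\|Q_{h,w'})=\frac{2n}N\kappa(h)\Delta(w,w').
\end{equation}
Let $G_h(Z)\in\{-1,1\}^N$ collect the predictions at $x_1,\dots,x_N$. We use the first classifier outside $D_1$ and the second one on $D_1$. Define
\[
\widehat e(h;x,w)=\E_{Z\sim Q_{h,w}}\Delta(G_h(Z),w).
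\]
No index is predicted by a classifier that was trained on it. Hence for $\mathbf X\sim P_X^N$,
\begin{equation}\label{eq:unbiased}
\E\,\widehat e(h;\mathbf X,f(\mathbf X))=Ne_A(h;P_X,f).
\end{equation}

\begin{Lemma}\label{lem:adm}
The following penalties are $\frac p4$-admissible:
\begin{enumerate}
\item[(a)] $\psi=2\widehat e(h;\cdot,\cdot)$, if $p\in(0,\frac12]$ and $N\ge n\max\{2,64\kappa(h)/p^2\}$;
\item[(b)] $\psi=6\int_{4p}^{1/2}\widehat e(h;\cdot,\cdot)\,dh$, if $p\in[0,\frac1{16}]$ and $N\ge Kn$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix $x$ and $v$, and let $W=W(\eps)$ attain the maximum in \eqref{eq:adm}. Given noise levels $h_1,\dots,h_k$, draw $Z_j\sim Q_{h_j,W}$ for $j\le k$, independently given $\eps$. Put
\[
G_0=v,\qquad G_j=G_{h_j}(Z_j),\qquad a_j=\E\Delta(G_j,W),\qquad I_j=I(\eps;Z_1,\dots,Z_j).
\]
We must show that $\E T_v(W)\le\frac p4a_0+\E\psi(x,W)$.

The conditional information $I(W;Z_i|Z_1,\dots,Z_{i-1})$ is at most the expected divergence of $Q_{h_i,W}$ from any law determined by $Z_1,\dots,Z_{i-1}$. We choose the law $Q_{h_i,G_{i-1}}$. Data processing, the chain rule and \eqref{eq:kl} give
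\begin{equation}\label{eq:info}
I_j\le\frac{2n}N\sum_{i=1}^j\kappa(h_i)a_{i-1}.
\end{equation}
Next, $T_v(G_j)-T_v(G_{j-1})=\langle\eps,u\rangle$, where $u$ is a function of $Z_1,\dots,Z_j$ and $\|u\|_2^2=\Delta(G_j,G_{j-1})$. For a fixed vector $u$ and $t>0$ we have $\E\exp(t\langle\eps,u\rangle-t^2\|u\|_2^2/2)\le1$. The variational formula for relative entropy therefore gives $\E\langle\eps,u\rangle\le I_j/t+\frac t2\E\|u\|_2^2$. Also $T_v(W)-T_v(G_k)\le\Delta(W,G_k)$ and $T_v(G_0)=0$. Hence for all $t_1,\dots,t_k>0$,
\begin{equation}\label{eq:chain}
\E T_v(W)\le a_k+\sum_{j=1}^k\Big(\frac{I_j}{t_j}+\frac{t_j}2(a_{j-1}+a_j)\Big).
\end{equation}

(a) Take $k=1$, $h_1=h$ and $t_1=p/4$. By \eqref{eq:info}, $I_1\le p^2a_0/32$. So \eqref{eq:chain} is at most $\frac p4a_0+2a_1$, and $2a_1=\E\psi(x,W)$.

(b) First let $p>0$. Fix $s\in[4p,8p]$, put $h_j=2^{j-1}s$ for $j\ge0$, and let $k\ge1$ be the largest index with $h_k\le\frac12$. By \eqref{eq:info}, $I_j\le\frac{20}K\sum_{i=0}^{j-1}h_i^2a_i$. Take $t_j=h_j/48$. Since $\sum_{j>i}1/h_j\le1/h_i$ and $960/K\le1/32$,
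\[
\sum_{j=1}^k\frac{I_j}{t_j}\le\frac1{32}\sum_{i=0}^kh_ia_i,\qquad\sum_{j=1}^k\frac{t_j}2(a_{j-1}+a_j)\le\frac1{32}\sum_{i=0}^kh_ia_i.
\]
Put $a(h)=\E\,\widehat e(h;x,W)$, which does not depend on $s$. Then $a_j=a(h_j)$ for $j\ge1$. Using $h_0\le4p$ and $h_k>\frac14$ in \eqref{eq:chain}, we get
\[
\E T_v(W)\le\frac p4a_0+\frac{65}{16}\sum_{j=1}^kh_ja(h_j).
\]
Average over $s$ with density $1/(s\ln2)$ on $[4p,8p]$. The last sum becomes $\frac1{\ln2}\int_{4p}^{1/2}a(h)\,dh$. Since $\frac{65}{16\ln2}\le6$, the claim follows.

The penalty for $p=0$ dominates those for $p>0$. It is therefore $\lambda$-admissible for all $\lambda>0$, and we let $\lambda\to0$.
\end{proof}

\subsection{From a Penalty to Chow's Risk}
The next lemma is a leave-one-out bound for an arbitrary labeled sequence.

\begin{Lemma}\label{lem:loo}
Let $p\in[0,\frac12]$, let $\beta\in[0,\frac p{32}]$, and let $\psi$ be a $\frac p4$-admissible penalty on $N$ points. Fix $x\in\X^N$ and $y\in\{-1,1\}^N$. Let $\widehat y_i$ be the prediction of Algorithm \ref{alg} at $x_i$ when it is trained on the other $N-1$ examples. Then for every $w\in\{-1,1\}^N$,
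\[
\sum_{i=1}^N\E\,\ell^p(\widehat y_i,y_i)+\beta\sum_{i=1}^N\Pr(\widehat y_i\ne w_i)\le\Delta(w,y)+3\psi(x,w).
\]
\end{Lemma}

\begin{proof}
We may assume that $\psi(x,w)<\infty$. Put $B=\{i\le N:\eps_i=-1\}$, define $J$ and $\mu$ from $B$ as in the algorithm, and draw $W\sim\mu$. Conditionally on $\eps_i=1$, the sign $W_i$ has the law of a vote at $x_i$. Conditioning on this event amounts to multiplying by $1+\eps_i$ under the expectation.

Let $q_i=\Pr(W_i=1|\eps_i=1)$. The expected number of abstentions is $S=\sum_i2q_i(1-q_i)$. When the two votes differ, their average binary loss is $\frac12$. Therefore
\begin{equation}\label{eq:chow}
\sum_i\E\,\ell^p(\widehat y_i,y_i)=\E\sum_i(1+\eps_i)\ind[W_i\ne y_i]-pS.
\end{equation}

Let $v_i=1$ if $q_i\ge\frac12$, and $v_i=-1$ otherwise. Put $D=\E\Delta(W,v)$ and $\Psi=\E\psi(x,W)<\infty$. For any fixed signs $s_i$, admissibility applied to $(s_i\eps_i)$ gives
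\[
\E\sum_is_i\eps_i\ind[W_i\ne v_i]\le\frac p4D+\Psi.
\]
We use this twice. With $s_i=-1$ it yields
\[
S\ge\sum_i\min\{q_i,1-q_i\}=\E\sum_i(1+\eps_i)\ind[W_i\ne v_i]\ge\Big(1-\frac p4\Big)D-\Psi,
\]
so $D\le\frac87(S+\Psi)$. With $s_i=v_iy_i$, the identity
\begin{equation}\label{eq:recenter}
\ind[W_i\ne y_i]=\ind[v_i\ne y_i]+v_iy_i\ind[W_i\ne v_i]
\end{equation}
gives
\begin{equation}\label{eq:overfit}
\E\sum_i\eps_i\ind[W_i\ne y_i]\le\frac p4D+\Psi.
\end{equation}

It remains to use the optimality of $\mu$. Let $\bar w=\E_\mu W$. Moving $\mu$ towards the point mass at $w$ cannot decrease the objective, so $\E_\mu J(W)+2\beta\langle\bar w,\bar w-w\rangle\le J(w)$. Since $1-\bar w_i^2\le2(1-\bar w_iv_i)$,
\[
\langle\bar w,\bar w-w\rangle=\sum_i(1-\bar w_iw_i)-\sum_i(1-\bar w_i^2)\ge2\E_\mu\Delta(W,w)-4\E_\mu\Delta(W,v).
\]
Taking the expectation over $\eps$, we obtain
\[
\E\sum_i(1-\eps_i)\ind[W_i\ne y_i]+3\Psi+4\beta\E\Delta(W,w)\le\Delta(w,y)+3\psi(x,w)+8\beta D.
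\]
Add twice \eqref{eq:overfit}, and note that $(\frac p2+8\beta)D\le\frac67p(S+\Psi)\le pS+\Psi$. The terms in $\Psi$ cancel, and \eqref{eq:chow} gives
\[
\sum_i\E\,\ell^p(\widehat y_i,y_i)+4\beta\E\Delta(W,w)\le\Delta(w,y)+3\psi(x,w).
\]
Finally, $\Pr(\widehat y_i\ne w_i)\le2\Pr(W_i\ne w_i|\eps_i=1)\le4\Pr(W_i\ne w_i)$.
\end{proof}

Apply Lemma \ref{lem:loo} to an exchangeable sequence of $N$ examples with $w=f(\mathbf X)$, and take expectations. All $N$ positions contribute equally, so
\begin{equation}\label{eq:master}
\E R^p(\widehat f)-R(f)\le\frac3N\E\,\psi(\mathbf X,f(\mathbf X)).
\end{equation}
Both theorems now follow from Lemma \ref{lem:adm} and \eqref{eq:unbiased}, with one training example left unused. \qed

\section{Remaining Proofs}\label{sec:remaining}
\subsection{Proof of Proposition \ref{prop:dev}}
We use suffix averaging, as in \cite{ACSZ}. Let $\beta=p/32$ and $T\ge1$. For $T<t\le2T$, let $\psi_t$ be a $\frac p4$-admissible penalty on $t$ points. Let $\widehat f_t$ be the randomized classifier that Algorithm \ref{alg} builds from $\psi_t$ and the first $t-1$ examples. The classifier $\bar f$ uses $\widehat f_t$ for a uniformly random $t$.

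Denote by $\E'$ the expectation over the randomization only, and put
\[
\xi_t=\E'\ell^p(\widehat f_t(X_t),Y_t)-\ind[f(X_t)\ne Y_t],\qquad\nu_t=\E'\ind[\widehat f_t(X_t)\ne f(X_t)].
\]
Let $\zeta_t=\xi_t+\frac\beta2\nu_t$ and $\pi_t=\frac3t\psi_t\big((X_i)_{i\le t},(f(X_i))_{i\le t}\big)$. Since $|\xi_t|\le\nu_t\le1$, we have $\zeta_t^2\le4\nu_t$.

Let $\mathcal S_t$ be generated by the unordered first $t$ examples and by all later examples. Let $\mathcal P_t$ be generated by the first $t$ examples. Lemma \ref{lem:loo} gives $\E[\xi_t+\beta\nu_t|\mathcal S_t]\le\pi_t$. Take $\lambda=\beta/8$ and use $e^u\le1+u+u^2$ for $|u|\le1$. Then
\[
\E[e^{\lambda\zeta_t}|\mathcal S_t]\le e^{\lambda\pi_t},\qquad\E[e^{-\lambda\zeta_t}|\mathcal P_{t-1}]\le e^{-\lambda(R^p(\widehat f_t)-R(f))}.
\]
The variable $\zeta_t$ is measurable with respect to both $\mathcal S_{t-1}$ and $\mathcal P_t$. We may thus iterate the first inequality backward in time and the second one forward. By Markov's inequality, with probability at least $1-2\delta$,
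\begin{equation}\label{eq:dev}
R^p(\bar f)-R(f)\le\bar\pi+\frac{512\ln(1/\delta)}{pT},\qquad\text{where }\bar\pi=\frac1T\sum_{t=T+1}^{2T}\pi_t.
\end{equation}

Now take $T=Kn$ and the penalties of Lemma \ref{lem:adm}(b). Let $g(x)\in[0,\frac12]$ be the integral over $h\in[4p,\frac12]$ of the probability that $A$ errs at $x$, given its training instances $X_1,\dots,X_n$. Put $\alpha=\int g\,dP_X$ and $H=\frac1n\sum_{i=n+1}^{2n}g(X_i)$. By the construction of $\widehat e$, we have $\pi_t=18\E[H|\mathcal S_t]$.

By assumption, $\E(\alpha-\eta)_+\le\eta\delta$. Since $e^u\le1+2u$ on $[0,1]$, we also have $\E e^{n(H-2\alpha)}\le1$. So $\E(H-2\alpha-s)_+\le\delta/n$ for $s=\ln(1/\delta)/n$. By Jensen's inequality,
\[
\E(\bar\pi/18-2\eta-s)_+\le\E(H-2\eta-s)_+\le\delta(2\eta+1/n).
\]
Hence $\bar\pi\le18(4\eta+s+1/n)$ with probability at least $1-\delta$. Together with \eqref{eq:dev}, this proves the claim. \qed

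\subsection{Proof of Theorem \ref{thm:converse}}
(i) Suppose that $f\theta\ge h>2p$ almost surely. For an abstaining classifier $g$, let $g^\circ$ replace $*$ by a coin flip. Then
\begin{equation}\label{eq:coin}
R^p(g)-R(f)=\E\Big[|\theta|\ind[g=-f]+\Big(\frac{|\theta|}2-p\Big)\ind[g=*]\Big]\ge\Big(1-\frac{2p}h\Big)\big(R(g^\circ)-R(f)\big).
\end{equation}
Under random classification noise, $R(g^\circ)-R(f)=h\Pr(g^\circ\ne f)$. So we let $A$ output $\widehat f^\circ$.

(ii) Let $N=n+1$. For $x\in\X^N$ and $y\in\{-1,1\}^N$, let $\Lambda_x(y)=\sum_i\E\,\ell^p(\widehat y_i,y_i)$. Here $\widehat y_i$ is the prediction of the given learner at $x_i$, trained on the other examples in random order. Define
\[
\phi_x(w)=\max_y\{\Lambda_x(y)-\Delta(y,w)\}.
\]
Then $\phi_x\ge\Lambda_x$, and $\phi_x$ is $1$-Lipschitz with respect to $\Delta$. Draw $\mathbf X\sim P_X^N$, and choose the labels uniformly among the maximizers for $w=f(\mathbf X)$. The resulting sequence is exchangeable, so the assumption gives
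\begin{equation}\label{eq:phi}
\E\,\phi_{\mathbf X}(f(\mathbf X))\le N\Phi(P_X,f).
\end{equation}

Extend $\phi_x$ multilinearly to $[-1,1]^N$. Its derivative $\partial_i\phi_x(z)$ does not depend on $z_i$ and lies in $[-\frac12,\frac12]$. Given examples $(x_j,z_j)_{j\ne i}$, let $A$ predict $1$ at $x_i$ with probability $\frac12-\partial_i\phi_x(z)$. By symmetry, this is the same learner for every $i$. Its prediction differs from $w_i$ with probability $\frac12+w_i\partial_i\phi_x(z)$.

Let $z$ be a vector of independent signs with mean $hw$, and put $g(h)=\E\phi_x(z)=\phi_x(hw)$. The expected number of indices at which $A$ does not predict $w_i$ is
\[
\frac N2+\sum_iw_i\partial_i\phi_x(hw)=\frac N2+g'(h).
\]
For $h=2p$, any prediction of $z_i$ from the other labels has expected $\ell^p$ loss at least $\frac12-p$. Thus $g(2p)\ge\E\Lambda_x(z)\ge N(\frac12-p)$, and
\[
\int_{2p}^1\Big(\frac N2+g'(h)\Big)dh=N\Big(\frac12-p\Big)+\phi_x(w)-g(2p)\le\phi_x(w).
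\]
Put $x=\mathbf X$ and $w=f(\mathbf X)$. The integrand then has expectation $Ne_A(h)$, and \eqref{eq:phi} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:equiv}}
We omit $\cC$ from the notation. By \eqref{eq:master}, Lemma \ref{lem:adm}(a) and \eqref{eq:unbiased}, for every $p$ and $h$ there is $C=C(p,h)$ such that
\begin{equation}\label{eq:cycle}
\Rej_{Cn}(p)\le3\Rad_{Cn}(p/4)\le6\RCN_n(h).
\end{equation}
Random classification noise is a special case of Massart's noise, so $h\RCN_n(h)\le\Mas_n(h)$. By \eqref{eq:coin}, $\Mas_n(h)\le2\Rej_n(h/4)$. Applying \eqref{eq:cycle} to the pair $(h/4,\frac12+p)$ and then Theorem \ref{thm:converse}(i), we get
\[
\Rej_{C'n}(h/4)\le6\RCN_n(\tfrac12+p)\le\frac{6}{1/2-p}\Rej_n(p).
\]
This closes a cycle through all four sequences.

The first inequality in \eqref{eq:uniform} follows from \eqref{eq:coin}, and is immediate if $p=0$. For the second, take any $M'>M$. Some learner has excess risk at most $M'$ under Massart's noise with margin $4p$. It satisfies $e_A(h)\le\min\{1,M'/h\}$ on $\cC$ for all $h\ge4p$. Apply Theorem \ref{thm:area} and let $M'\to M$. \qed

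\subsection{Proof of Theorem \ref{thm:vc}}
Put $h=4p$ and $M=\Mas_n(\F,h)$. As above, $\Rej_n(\F,p)\ge M/2$. We will show that for all $N\le n+1$, $x\in\X^N$ and $v\in\{-1,1\}^N$,
\begin{equation}\label{eq:goal}
\E\max_{w\in\F(x)}\Big\{T_v(w)-\frac p4\Delta(w,v)\Big\}\le CnM,\qquad\text{where }\F(x)=\{f(x):f\in\F\}.
\end{equation}
Then the penalty equal to $CnM$ on $\F(x)$ and infinite elsewhere is $\frac p4$-admissible. With this penalty and $\beta=0$, Algorithm \ref{alg} is the rule in the statement. So the two upper bounds follow from \eqref{eq:master} and from \eqref{eq:dev} with $T=\lfloor n/2\rfloor$.

We use the lower bound of \cite[Theorem 4]{MN}: if $n\ge d\ge2$, then $M\gtrsim\min\{d/(nh),\sqrt{d/n}\}$. Its proof, by Assouad's lemma, applies to arbitrary learners. Let $C_0=2\cdot10^4$. If $h<\sqrt{d/n}$ or $M>h/C_0$, it follows that $M\gtrsim\sqrt{d/n}$, and \eqref{eq:goal} follows from \eqref{eq:vcrad}. We may therefore assume that
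\[
\gamma:=nhM\gtrsim d\qquad\text{and}\qquad m:=nh^2\ge C_0\gamma.
\]
The distance between two classifiers under a distribution $Q$ means $Q(f\ne g)$.

\paragraph{Step 1: packings at large radii are small.} Suppose that under some $Q$ the members of a finite set $\G\subseteq\F$ are within $s$ of a fixed function and at least $s/80$ apart. We claim that if $ms\ge C_0\gamma$, then $\ln|\G|\lesssim\gamma$.

We may assume that $|\G|\ge16$. Take any point $x_0$ and keep at least half of $\G$, all agreeing at $x_0$. Use the marginal $\alpha Q+(1-\alpha)\delta_{x_0}$ with $\alpha=\min\{1,\ln|\G|/(20ms)\}$, and random classification noise of level $h$. The pairwise divergences between the laws of the sample are at most $2n\kappa(h)\alpha s\le\frac14\ln|\G|$. By Fano's inequality, for any learner and some target, the output is at distance at least $\alpha s/160$ from the target with probability at least $\frac13$. Hence $M\ge h\alpha s/480$, which gives $\gamma\ge\min\{ms,\ln|\G|\}/9600$. Since $ms\ge C_0\gamma$, the minimum is $\ln|\G|$, and the claim follows.

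\paragraph{Step 2: all radii.} Let $r\in(0,1]$. Suppose that under some $Q$ the members of a finite set $\G\subseteq\F$ are within $r$ of $f_0$ and more than $r/2$ apart. We claim that
\begin{equation}\label{eq:entropy}
\ln|\G|\lesssim\gamma\log\frac{\gamma}{mr}.
\end{equation}
Let $S_f=\{f\ne f_0\}$. Keep at least a quarter of $\G$ so that the numbers $Q(S_f)$ differ by at most $r/4$. Then $Q(S_f\setminus S_g)\ge r/8$ for all distinct $f,g$ that were kept.

Draw $t=\lceil C_1d/r\rceil$ points from $Q$, where $C_1$ is a large absolute constant, and put $k=\lceil4tr\rceil\le5tr\lesssim d$. Call $f$ \emph{good} if $S_f$ contains at most $k$ of the points and each $S_f\setminus S_g$ with $g\ne f$ contains at least $tr/16\ge k/80$ of them. For fixed $f$, the sets $S_f\setminus S_g$ lie inside $S_f$ and have VC dimension at most $d$. By symmetrization and \eqref{eq:vcrad}, the expected largest deviation of their counts from their means is $O(\sqrt{dtr})$. So for large $C_1$, Markov's inequality shows that $f$ is good with probability at least $\frac12$. Fix a sample for which at least $|\G|/8$ functions are good.

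Let $t'=\min\{t,\lfloor mk/(C_0\gamma)\rfloor\}$ and choose $t'$ of the $t$ indices at random. Either $t'=t$ or $t'\ge k$. In both cases, a given set of at most $k$ indices is chosen entirely with probability at least $(t'/(et))^k$. Hence for some choice, at least $(t'/(et))^k|\G|/8$ good functions $f$ keep all their sample points in $S_f$. Under the uniform distribution on the chosen indices, these functions satisfy the conditions of Step 1 with $s=k/t'$. Therefore $\ln|\G|\lesssim\gamma+k\ln(et/t')$. Since $k\lesssim\gamma$ and $t/t'\lesssim1+\gamma/(mr)$, we obtain \eqref{eq:entropy}.

\paragraph{Step 3: chaining.} Let $\rho_0=\gamma/h^2$, and apply \eqref{eq:entropy} to the empirical measure of $x$. Every Hamming ball of radius $\rho$ in $\F(x)$ is then covered by $\exp(C\gamma\log(\rho_0/\rho))$ balls of radius $\rho/2$ with centers in $\F(x)$. By iteration, a ball of radius $\rho\ge\rho_0$ is covered by $\exp(C\gamma j^2)$ balls of radius $2^{-j}\rho$.

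First let $v\in\F(x)$, and let $U_\rho$ be the maximum of $T_v$ over the ball of radius $\rho$ around $v$ in $\F(x)$. Dudley's bound gives $\E U_\rho\le C_2\sqrt{\gamma\rho}$ for $\rho\ge\rho_0$. The variable $U_\rho$ is a convex $\sqrt\rho$-Lipschitz function of $\eps$. So $\Pr(U_\rho>\E U_\rho+u)\le e^{-u^2/(8\rho)}$ \cite[Theorem 6.10]{BLM}.

Put $\lambda=p/8$ and $\rho_j=2^{j-1}\max\{\rho_0,16C_2^2\gamma/\lambda^2\}$ for $j\ge1$. Then $\E U_{\rho_j}\le\lambda\rho_j/4$, and
\[
\E\max_{w\in\F(x)}\{T_v(w)-\lambda\Delta(w,v)\}\le\E U_{\rho_1}+\sum_{j\ge2}\E\Big(U_{\rho_j}-\frac{\lambda\rho_j}2\Big)_+\le\frac{\lambda\rho_1}4+\frac{16}\lambda\sum_{j\ge2}e^{-\lambda^2\rho_j/128}.
\]
The right-hand side is at most a constant times $\gamma/h=nM$.

For general $v$, let $v'$ be a nearest point of $\F(x)$, so that $\Delta(w,v')\le2\Delta(w,v)$ on $\F(x)$. By the identity \eqref{eq:recenter}, the process $T_v(\cdot)-T_v(v')$ has the same law as $T_{v'}(\cdot)$. Since $\E T_v(v')=0$, the bound for $v'$ implies \eqref{eq:goal}. \qed

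\subsection{Proof of Theorem \ref{thm:gap}}
\paragraph{Construction.} Let $L$ be a large integer, and put
\[
b=L^8,\qquad k_s=b^s\ \ (1\le s\le L),\qquad n_0=b^{4L},\qquad n=4n_0,\qquad r=n_0^{-1/2}.
\]
Then $L\asymp\log n/\log\log n$. Classifiers are indexed by $\sigma=(\sigma_1,\dots,\sigma_L)$ with $\sigma_s\in\{-1,1\}^{k_s}$. A \emph{prefix of level $s$} is a possible value of $\sigma_{<s}=(\sigma_1,\dots,\sigma_{s-1})$. There are at most $2^{2k_s/b}$ of them.

An instance has level $s$ with probability $1/k_s$. With the remaining probability it is a fixed point at which all classifiers, including those built below, equal $1$. An instance of level $s$ carries a vector $\chi_u$ for each prefix $u$ of level $s$. These vectors are independent and uniform on $\{\pm k_se_1,\dots,\pm k_se_{k_s}\}$. We put $\chi_u=0$ on all other instances. The coordinates of all the $\chi_u$ are orthonormal in $L_2(P_X)$.

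On level $s$ let $f_\sigma=\langle\sigma_s,\chi_u\rangle/k_s$. In $\F_1$ the prefix $u$ consists of ones. In $\F_2$ it is $u=\sigma_{<s}$.

\paragraph{Proof of (i).} Each bit of $\sigma_s$ controls its own cell of mass $k_s^{-2}$. Estimate each bit by a majority vote in its cell. The Bhattacharyya bound gives $e_A(h)\le\sum_sk_s^{-1}\exp(-nh^2/(2k_s^2))$. The numbers $z_s=h\sqrt n/k_s$ form a geometric sequence, so $he_A(h)\le n^{-1/2}\sum_sz_se^{-z_s^2/2}\lesssim n^{-1/2}$.

For the lower bound, let $\theta=\frac{k_s}{4\sqrt n}f_\sigma$ on level $s$ and $\theta=1$ at the fixed point. Changing one bit changes the law of the sample by a divergence of at most $2.2/16$. By Assouad's lemma, each of the $L$ levels contributes at least a constant times $n^{-1/2}$ to the excess risk.

\paragraph{Proof of the lower bound in (ii).} Let $\sigma$ be uniform and let $h\le k_s/(8\sqrt n)$. Targets with the same $\sigma_{<s}$ differ on a set of mass at most $2/k_s$. So, given $\sigma_{<s}$, the sample carries information at most $2n\kappa(h)/k_s\le k_s/8$ about the $k_s$ independent bits of $\sigma_s$. By Pinsker's inequality, the average probability of error on these bits is at least $\frac14$. Hence the average of $e_A(h)$ over $\sigma$ is at least $1/(4k_s)$. Integrating over the disjoint intervals $(k_s/(16\sqrt n),k_s/(8\sqrt n)]$ gives at least $L/(64\sqrt n)$.

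\paragraph{Proof of the upper bound in (ii).} The idea is that a substantial gain at one level reveals all earlier levels. Let $\theta_u=\E[Y\chi_u]$, and let $\|\cdot\|$ be the Euclidean norm. Bessel's inequality gives $\sum_u\|\theta_u\|^2\le1$. We have $R(g)=\frac12-\frac12\E[Yg(X)]$, where the value $g=0$ denotes a coin flip. Level $s$ contributes $\langle\sigma_s,\theta_{\sigma_{<s}}\rangle/k_s$ to $\E[Yf_\sigma(X)]$.

Split the sample into four parts of size $n_0$, and use them as follows.
\begin{enumerate}
\item Compute an ERM over $\F_2$.
\item Compute the empirical means $\widehat\theta_u$ and unit vectors $v_u$ with $\widehat\theta_u=\|\widehat\theta_u\|v_u$.
\item Compute fresh empirical means $\widehat\theta'_u$. Keep a prefix $u$ of level $s$ if $\langle v_u,\widehat\theta'_u\rangle\ge\tau_s:=r\sqrt{k_s}/(8L^3)$. If more than $n_0$ prefixes qualify, keep any $n_0$ of them. For each kept $u$, let $g_u$ follow $u$ on the levels before $s$, use $\sigma_s=\mathrm{sign}(\widehat\theta_u)$ on level $s$, and flip a coin on later levels.
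\item Output the empirically best candidate among the ERM, the functions $g_u$, and the rule $g_0$ that flips a coin on every level.
\end{enumerate}

On level $s$, which has mass $1/k_s$, the class has at most $2^{2k_s}$ restrictions. By Bernstein's inequality and a union bound on each level, the ERM has expected excess risk $O(Lr)$. The last step compares at most $n_0+2$ candidates that agree outside a set of mass $2/b$. By the same argument, its expected cost is $O\big(\sqrt{\ln n_0/(bn_0)}+\ln n_0/n_0\big)=O(r)$. It remains to show that the best candidate has expected excess risk $O(r)$.

For a unit vector $v$, the variable $Y\langle v,\chi_u\rangle$ has second moment $1$ and is bounded by $k_s$. Also $k_s\tau_s\le1$. By Bernstein's inequality, the event
\[
\Omega=\big\{|\langle v_u,\widehat\theta'_u-\theta_u\rangle|\le\tau_s/2\ \text{ for all $s$ and all $u$ of level $s$}\big\}
\]
fails with probability at most $\sum_s2^{1+2k_s/b}e^{-ck_s/L^6}$, where $c>0$ is an absolute constant. This is at most $1/L$ for large $L$. On $\Omega$, each qualifying prefix has $\|\theta_u\|\ge\tau_s/2\ge r$. By Bessel's inequality, at most $n_0$ prefixes qualify, so all of them are kept.

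Let $f_\sigma$ be the best classifier in $\F_2$. Call a level $s$ \emph{heavy} if $\|\theta_{\sigma_{<s}}\|\ge r\sqrt{k_s}/L$. Every other level contributes at most $r/L$ to $\E[Yf_\sigma(X)]$. If no level is heavy, then $g_0$ has excess risk at most $r$.

Otherwise, let $s$ be the last heavy level and put $u=\sigma_{<s}$. We have $\E\|\widehat\theta_u-\theta_u\|^2\le k_sr^2$. By the inequalities of Chebyshev and Markov, with probability at least $1-2/L$,
\[
\langle\widehat\theta_u,\theta_u\rangle\ge\|\theta_u\|^2/2\qquad\text{and}\qquad\|\widehat\theta_u\|\le\|\theta_u\|+r\sqrt{Lk_s}\le2L^2\|\theta_u\|.
\]
In that case $\langle v_u,\theta_u\rangle\ge\|\theta_u\|/(4L^2)\ge2\tau_s$, so $u$ is kept on $\Omega$. The excess risk of $g_u$ is at most $r+\|\widehat\theta_u-\theta_u\|_1/k_s$, and this bound has mean at most $2r$. With probability at most $3/L$ the prefix $u$ is not kept, and we use the ERM instead. The ERM is independent of this event, so its contribution is $\frac3L\cdot O(Lr)=O(r)$. \qed

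\section{Related Work}\label{sec:related}
\paragraph{Abstention and aggregation.} The phenomenon of \cite{BZ} was extended to online learning in \cite{NZ} and to active learning in \cite{PZ}. Both \cite{BZ} and \cite{PZ} abstain where two near-optimal classifiers disagree. Abstaining on a divided vote goes back at least to \cite{FMS}. Our contribution on this side is the reduction from an arbitrary learner, together with optimality for each problem. Jiang \cite{Jiang} characterizes distribution-free minimax risks in a related model with a confidence threshold.

\paragraph{Reductions between noise models.} Running a learner on candidate labelings of unlabeled data is the idea of \cite{HKLM}, where the outputs form a cover. We use noisy labelings, and replace the size of the cover by mutual information. This makes the bound local and leads to a matching converse.

\paragraph{Chaining and leave-one-out bounds.} Chaining with divergences was developed in \cite{AB,AAV}. Representing a Gaussian width as an integrated estimation error is the basis of Zadik's proof of the majorizing measure theorem \cite{Zadik}. Lemma \ref{lem:adm}(b) and Theorem \ref{thm:converse}(ii) use a discrete, localized form of this principle. Prediction by the gradient of a Lipschitz function is due to Cover \cite{Cover}. Rademacher-type conditions are known to characterize achievable regret bounds in online learning \cite{FRS}, and the agnostic leave-one-out error of a binary class \cite{DKY}.

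\paragraph{Rates for VC classes.} The use of local entropy and offset processes in the proof of Theorem \ref{thm:vc} follows \cite{ZH}. Step 2 of that proof lets us dispense with a regularity condition on the class. Recent work gives worst-case rates in terms of the optimal risk \cite{MQZ}, under Tsybakov's condition \cite{HWX}, and for deterministic labels \cite{BHMS}. These papers do not treat a reject option or general families of marginals.

\paragraph{Computational aspects.} Our general reduction searches over all labelings of the sample and is not efficient. An efficient version should not be expected in general. Halfspaces are learnable in polynomial time under random classification noise \cite{BFKV}, while learning them under Massart's noise is hard under cryptographic assumptions \cite{DKMR}. For VC classes, the rule $\widehat f$ of Theorem \ref{thm:vc} needs only two calls to ERM.

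\end{document}
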